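# The Least Multi-step Q-orders of Variable Metric Algorithms on Smooth and Analytic Functions

Claude

*Autonomous unpublished manuscript*

The least $m$-step Q-order of variable metric algorithms with perfect line searches is found for every $m$ and every number $n\ge2$ of variables, when the objective function is convex and infinitely differentiable and has a positive definite Hessian at its minimizer. For $n\ge3$ it is $q_m$, where $q_0=\dots=q_{n-1}=1$ and $q_m=q_{m-1}+q_{m-n}$. One run on one uniformly convex real analytic function attains all these values. For $n=2$ it is $[(1+\sqrt5)/2]^m$ for every $m\ge2$, in contrast to the known value 1 for $m=1$.

## 1. Introduction

How little can a variable metric algorithm gain in $m$ consecutive iterations when the objective function is very smooth? Let $F:\mathbb R^n\to\mathbb R$ be convex, with a minimizer $x^*$ at which $\nabla^2F$ is positive definite. Write $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A *run* starts from a point $x_1$ and a symmetric positive definite matrix $B_1$, and takes the steps

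$$s_k=-\alpha_kB_k^{-1}g_k. \tag{1.1}$$

The line search is perfect, so $\alpha_k$ minimizes $F$ on the search line. By Dixon (1972), all formulae of Broyden's family that preserve positive definiteness then give the same points. We therefore use the BFGS formula, which here reads

$$B_{k+1}=B_k+\frac{y_ky_k^T-\alpha_kg_kg_k^T}{s_k^Ty_k}. \tag{1.2}$$

It gives $B_{k+1}s_k=y_k$, and we have

$$s_k^Tg_{k+1}=0,\qquad y_k^Ts_{k+1}=0. \tag{1.3}$$

If a run converges to $x^*$ without reaching it, put $\varepsilon_k=\|x_k-x^*\|$ and define its *$m$-step Q-order* by

$$Q_m=\sup\{p:\varepsilon_{k+m}=O(\varepsilon_k^p)\}=\liminf_{k\to\infty}\frac{\log\varepsilon_{k+m}}{\log\varepsilon_k}. \tag{1.4}$$

Thus $Q_1$ is the usual Q-order.

When the Hessian is Lipschitz continuous, convergence is superlinear (Powell, 1971), and $Q_n\ge2$ (Burmeister, 1973). Powell (1984) sharpened the latter result to

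$$\varepsilon_{k+n}=O(\varepsilon_{k+1}\varepsilon_k). \tag{1.5}$$

Better rates are known under extra conditions on the run (Schuller, 1974; Ritter, 1980). However, Xu & Hu (2026) showed that the natural bound

$$\varepsilon_{k+n}=O(\varepsilon_{k+n-1}\varepsilon_k) \tag{1.6}$$

can fail for a $C^\infty$ function of three variables.

In the other direction, Yuan (1984) proved that the infimum of $Q_1$ over $C^2$ functions is 1. Liu, Li & Wen (2026) attained $Q_1=1$ with a $C^\infty$ function; see also Miao *et al.* (2026). The runs of Yuan and of Liu *et al.* lie in a plane, and their theorems concern a single step. We determine the least value of every $Q_m$ for $C^\infty$ functions in every dimension $n\ge2$. Except in the known case $(n,m)=(2,1)$, we attain it with an analytic function.

## 2. The Result

Let $\varphi=(1+\sqrt5)/2$, and for given $n$ let

$$q_0=\dots=q_{n-1}=1,\qquad q_m=q_{m-1}+q_{m-n}\quad(m\ge n). \tag{2.1}$$

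THEOREM 2.1. *Consider runs with perfect line searches that converge to $x^*$ without reaching it, where $F$ is convex and four times continuously differentiable and $\nabla^2F(x^*)$ is positive definite.*

(i) *If $n\ge3$, every such run has $Q_m\ge q_m$ for all $m\ge1$. There are a real analytic $F$, with $\frac12I\preceq\nabla^2F\preceq\frac32I$ on $\mathbb R^n$, and a run on it that has $Q_m=q_m$ for all $m\ge1$.*

(ii) *If $n=2$, every such run has $Q_m\ge\varphi^m$ for all $m\ge2$. There are a uniformly convex quartic polynomial and a run on it that has $Q_m=\varphi^m$ for all $m\ge1$.*

In particular, for $n\ge3$ even an analytic function can have $Q_1=\dots=Q_{n-1}=1$, and Burmeister's exponent 2 is best possible for analytic functions. For $n=2$ and $F\in C^4$, the least two-step order is $2.618\ldots$ instead.

*Outline of Proof.* The complete argument is in the Appendix. The bound $Q_m\ge q_m$ would follow from (1.6), but (1.6) is false in general. Lemma A.1 uses a determinant to prove the product of consecutive instances of (1.6), which is enough. In the plane the search directions tend to two fixed lines. Two third derivatives of $F$ along these lines divide all runs into three classes, and this gives (ii).

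The main task is the example in (i). We introduce coordinates in which an iteration is a smooth map even in the limit of zero error (Lemma A.4). In that limit, $n$ iterations act on an auxiliary vector as one Gauss–Seidel sweep for a matrix of third derivatives of $F$. For $n\ge3$ the sweep can rotate a plane through an irrational multiple of $\pi$. This lets us make a run terminate after an arbitrarily large number of sweeps.

We perturb a terminating run so that its last gradient has a tiny size $h$. The following gradients then have sizes $h^{q_1},h^{q_2},\dots$ for as long as we wish, after which the run terminates again in a state that allows the operation to be repeated (Lemma A.6). The perturbations are entire functions and can be arbitrarily small, so their sum is analytic.

## 3. Discussion

The $C^\infty$ examples of Liu *et al.* (2026) and Xu & Hu (2026) agree with a quadratic to infinite order at $x^*$. No such function can prove (i). Indeed, if $F\in C^4$ and $\nabla^3F(x^*)=0$, the right side of (A.3) becomes $O(\varepsilon_i^2)$, and that proof gives $Q_n\ge3$. An extremal run must therefore be driven by one fixed nonzero cubic term. The Gauss–Seidel sweep produced by this term acts in dimension $n-1$, so it cannot rotate when $n=2$.

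Two ideas have earlier sources. Repeatedly perturbing a run that is about to terminate is a device used by Xu & Hu, and it is related to the near cancellations of Liu *et al.* The triangular splitting in Lemma A.1 resembles Paige's (1976) analysis of the Lanczos process.

Yuan (1984) asked whether (1.3) can hold for a many times differentiable function along his sequence

$$x_{2k-1}=(t^N,\;v-t^{N(N+1)-1})^T,\qquad x_{2k}=(v^N-v^2,\;v)^T,$$

where $t=t_k\in(0,1)$ and $v=t_{k+1}=t^{N+1}$. Liu *et al.* leave this open. For $N\ge3$, no $C^4$ function with a nondegenerate minimum at the origin has this property. The classification in Lemma A.2 uses only (1.3), $\varepsilon_k\to0$ and $\varepsilon_{k+1}=O(\varepsilon_k)$. Here $Q_2=N+1>3$, so its case (c) holds. The limiting search directions are the axes, and hence $\partial_1\partial_2F(0)=\partial_1\partial_2^2F(0)=0$. It follows that $\partial_1F(x_{2k})=-\partial_1^2F(0)v^2+O(v^3)$. But $s_{2k-1}^Tg_{2k}=0$ gives $\partial_1F(x_{2k})=O(v^N)$, a contradiction.

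We do not decide whether a polynomial can attain all the values in (i).

## Appendix

By affine invariance we normalize $F$ so that $x^*=0$ and $\nabla^2F(0)=I$. Let $T=\nabla^3F(0)$, a symmetric trilinear form, and let $T[u,v]$ be the vector that represents $T[u,v,\cdot]$. The notation $a\asymp b$ means that $|a/b|$ lies between positive constants. Put $G_k=\int_0^1\nabla^2F(x_k+ts_k)\,dt$, so that $y_k=G_ks_k$.

In the lower bounds we discard finitely many iterations, so that $F$ is uniformly convex on the initial level set. Then $\|g_k\|\asymp\varepsilon_k$, and $\varepsilon_j=O(\varepsilon_i)$ uniformly for $j\ge i$. In the first two lemmas $u_k=s_k/\|s_k\|$.

LEMMA A.1. *For each fixed $m\ge n$,*

$$\varepsilon_{k+m}=O\Big(\varepsilon_k\prod_{i=0}^{m-n}\varepsilon_{k+i}\Big). \tag{A.1}$$

*Consequently $\varepsilon_{k+m}=O(\varepsilon_k^{q_m})$ for every $m$.*

*Proof.* We use two published facts. With perfect line searches on a uniformly convex $C^2$ function, $\sum\varepsilon_k<\infty$ (Powell, 1971). If $s_k^Ty_k>0$ and $\sum\|y_k-s_k\|/\|s_k\|<\infty$, then the BFGS matrices and their inverses are bounded (Byrd & Nocedal, 1989, Theorem 3.2). The second fact applies because $G_k=I+O(\varepsilon_k)$. Together with $-s_k^Tg_k=s_k^Ty_k\asymp\|s_k\|^2$, it yields

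$$u_k^Tg_k\asymp\|s_k\|\asymp\varepsilon_k,\qquad\alpha_k\asymp1. \tag{A.2}$$

Renumber the iterations so that $k=0$; no constant below depends on this shift. Rows and columns are numbered from 0. Let $C$ have the columns $g_j/\|g_j\|$ and let $S$ have the rows $u_j^T$, for $0\le j\le m$. Split $SC=A+N$, with $A$ lower triangular and $N$ strictly upper triangular. Then $\det A\asymp1$ by (A.2), and $N_{i,i+1}=0$ by (1.3).

By (1.2), $B_{l+1}-B_l=CD_l$ for $l<m$, where $D_l$ is bounded and vanishes outside rows $l$ and $l+1$. Its row $l+1$ is $\|g_{l+1}\|y_l^T/s_l^Ty_l$. Let $X$ have column 0 equal to $(1,0,\dots,0)^T$, and column $j+1$ equal to $\sum_{l\le j}D_lu_j$ for $j<m$. It is bounded and upper triangular, and

$$\det X=\prod_{j<m}\|g_{j+1}\|/\|s_j\|\asymp\varepsilon_m/\varepsilon_0.$$

Row $i$ of $ND_l$ is zero if $l\le i$, and is $u_i^T(B_{l+1}-B_l)$ if $l>i$. Thus the only possibly nonzero entries of $NX$ are, for $j>i$,

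$$(NX)_{i,j+1}=u_i^T(B_{j+1}-B_{i+1})u_j=u_i^T(G_j-G_i)u_j=O(\varepsilon_i). \tag{A.3}$$

Expand $\det(AX)=\det(SCX-NX)$ by linearity in the rows. Since $SCX$ is bounded and has rank at most $n$, every nonzero term takes at least $m+1-n$ rows from $NX$. Hence $\det X=O(\varepsilon_0\cdots\varepsilon_{m-n})$, which is (A.1). The last assertion follows by induction, because $q_m=1+q_0+\dots+q_{m-n}$ for $m\ge n$. ∎

LEMMA A.2. *Let $n=2$. There are orthonormal vectors $p_0,p_1$ such that $u_k=\pm p_k+O(\varepsilon_k)$, where the index of $p$ is taken modulo 2. Put $\beta_k=T[p_k,p_k,p_{k+1}]$ and $\mu_k=-\log\varepsilon_k$.*

(a) *If $\beta_0\beta_1\ne0$, then $\mu_{k+1}/\mu_k\to\varphi$.*

(b) *If exactly one of $\beta_0,\beta_1$ is zero, these ratios tend alternately to $2$ and $3/2$.*

(c) *If both are zero, then $\varepsilon_{k+2}=O(\varepsilon_{k+1}\varepsilon_k^2)$.*

*Proof.* By (1.3), $u_k^TG_ku_{k+1}=0$, so $u_k^Tu_{k+1}=O(\varepsilon_k)$. Since $g_{k+2}$ is perpendicular to $u_{k+1}$ and $n=2$, we obtain

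$$\varepsilon_{k+2}\asymp u_k^Tg_{k+2}=u_k^Ty_{k+1}=u_k^T(G_{k+1}-G_k)s_{k+1}.$$

Also $G_{k+1}-G_k=\frac12T[s_k+s_{k+1},\cdot,\cdot]+O(\varepsilon_k^2)$. Therefore

$$\varepsilon_{k+2}\asymp\|s_{k+1}\|\Big(\|s_k\|T[u_k,u_k,u_{k+1}]+\|s_{k+1}\|T[u_k,u_{k+1},u_{k+1}]+O(\varepsilon_k^2)\Big). \tag{A.4}$$

In particular $\varepsilon_{k+2}=O(\varepsilon_{k+1}\varepsilon_k)$, so $\|s_k\|\asymp\varepsilon_k$ and $\sum_{j\ge k}\varepsilon_j=O(\varepsilon_k)$. Successive search lines make the angle $\pi/2+O(\varepsilon_k)$, and summing these errors gives $p_0,p_1$. Now (A.4) becomes

$$\varepsilon_{k+2}\asymp\varepsilon_{k+1}\big(\pm\beta_k\|s_k\|\pm\beta_{k+1}\|s_{k+1}\|+O(\varepsilon_k^2)\big). \tag{A.5}$$

This proves (c). It also shows that $\mu_{k+2}=\mu_{k+1}+\mu_k+O(1)$ whenever $\beta_k\ne0$. In case (a) it follows that

$$\mu_{k+2}-\varphi\mu_{k+1}=-\varphi^{-1}(\mu_{k+1}-\varphi\mu_k)+O(1),$$

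so $\mu_{k+1}-\varphi\mu_k$ is bounded.

In case (b), take $k$ with $\beta_k=0$. Then $\varepsilon_{k+1}\asymp\varepsilon_k\varepsilon_{k-1}$, so $\varepsilon_k^2=o(\varepsilon_{k+1})$. Thus (A.5) gives $\mu_{k+2}=2\mu_{k+1}+O(1)$, and then $\mu_{k+3}=3\mu_{k+1}+O(1)$. ∎

*Proof of Theorem 2.1(ii).* In case (a), $Q_m=\varphi^m$. In the other cases $Q_2\ge3>\varphi^2$ and $Q_3\ge9/2>\varphi^3$. The lower bound follows because $Q_{m+m'}\ge Q_mQ_{m'}$.

The golden ratio rate goes back to Powell (1984). For a polynomial example take

$$F(\xi,\eta)=\tfrac12(\xi^2+\eta^2)+\beta(\xi^2\eta+\xi\eta^2)+(\xi^2+\eta^2)^2,$$

which is uniformly convex for small $\beta>0$. Let $x_1=(t,t^2)^T$ with $t>0$ small. Since $\partial_1F(x_1)>0$, we can choose $B_1$ so that the first search direction is $(-1,0)^T$. Then $x_2=(O(t^4),t^2)^T$.

Near the origin the constants in (A.4) depend only on $F$, and (A.4) holds whenever $x_{k+1}\ne0$, its two sides vanishing together. As long as the run continues, its directions are within $O(t)$ of alternate axes, $\|s_k\|\asymp\varepsilon_k$, and $\|s_{k+1}\|=O(t\varepsilon_k)$. The first term in (A.4) therefore dominates. So the run never terminates, and case (a) holds. ∎

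It remains to construct the example in (i). From now on $n\ge3$, and "smooth" means $C^\infty$. A quotient of two monomials, the first divisible by the second, always denotes the resulting monomial, even where the denominator vanishes.

LEMMA A.3. *Let $b_j=t_1\cdots t_j$, and consider symmetric matrices with entries $b_{\max(i,j)}m_{ij}$. Near any point with $t=0$ and all $m_{jj}\ne0$, the eigenvalues have the form $b_j\lambda_j$, with $\lambda_j$ smooth in $(t,m)$ and nonzero. There is a corresponding smooth orthonormal basis of eigenvectors, which is the coordinate basis at $t=0$.*

*Proof.* Fix $j$. Seek an eigenvalue $b_j\lambda$ and an eigenvector whose component $i$ is $(b_j/b_i)\xi_i$ for $i<j$, is 1 for $i=j$, and is $(b_i/b_j)\xi_i$ for $i>j$. Divide equation $i$ by $b_{\max(i,j)}$. The resulting equations are polynomial, and at $t=0$ they read

$$\sum_{i\le k<j}m_{ik}\xi_k=-m_{ij}\quad(i<j),\qquad\lambda=m_{jj},\qquad\lambda\xi_i=m_{ij}\quad(i>j).$$

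Their Jacobian in $(\xi,\lambda)$ is nonsingular, so the implicit function theorem applies. If all $t_i$ are small and nonzero, the eigenvalues are distinct and the eigenvectors are orthogonal. Orthogonality extends by continuity, and we normalize. ∎

A *state* $(V,r,z)$ consists of an ordered orthonormal basis $V=(v_1,\dots,v_n)$, whose signs are immaterial, a small $r\in\mathbb R^{n+1}$, and $z\in\mathbb R^n$. Put $a_j=r_1\cdots r_j$ and $z_j=v_j^Tz$. The state represents the matrix and gradient

$$B^{-1}=I-E,\qquad E=\sum_{j=1}^na_jv_jv_j^T,\qquad g=r_2\cdots r_{n+1}Ez. \tag{A.6}$$

We describe an iteration in two ways, called *steps of type $l=1,2$*. Type 2 uses a new variable $c$ in place of $z_1$. Define

$$\begin{aligned}l=1:&\quad\sigma=a_{n+1},&\hat g&=\textstyle\sum_{j\ge1}(a_j/a_1)z_jv_j,\\l=2:&\quad\sigma=r_2a_{n+1},&\hat g&=cv_1+\textstyle\sum_{j\ge2}(a_j/a_2)z_jv_j.\end{aligned}$$

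For type 1 we always have $g=\sigma\hat g$. For type 2 this holds provided that

$$z_1=r_2c. \tag{A.7}$$

Finally, let

$$L_uz=z-\frac{T[u,u,z]}{T[u,u,u]}\,u,$$

which is the projection along $u$ onto $T[u,u]^\perp$.

LEMMA A.4. *Fix $l$ and a value of $(T,V,r,z,c)$ with $r=0$, $z_l\ne0$ and $T[\hat g,\hat g,\hat g]\ne0$. This value has a neighbourhood with the following property. Let $F$ range over any smooth finite-parameter family of normalized uniformly convex functions. Near the points of the neighbourhood where $\sigma=0$, there is a state $(V^+,r^+,z^+)$, depending smoothly on $(V,r,z,c)$ and the parameters, such that:*

(a) *If all $r_j\ne0$ and $g=\sigma\hat g$, it represents the result of one iteration.*

(b) *Where $\sigma=0$, it is a smooth function of $(T,V,r,z,c)$ that does not depend on the family.*

(c) *Up to smooth nonzero factors, $(a_1^+,\dots,a_n^+)$ is obtained from $(a_1,\dots,a_n)$ by deleting $a_l$ and appending $\sigma$. Also $a_{n+1}^+=\sigma a_1^+$. For $l=1$, up to such factors,*

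$$r^+=(r_1r_2,r_3,\dots,r_{n+1},r_1r_2). \tag{A.8}$$

(d) *Where $r=0$, put $u=\hat g/\|\hat g\|$. Then $r^+=0$ and*

$$z^+=-\frac{\|\hat g\|^2}{z_l^2}\,L_u\sum_{j\ge l}z_jv_j. \tag{A.9}$$

*The basis $V^+$ is $(v_2,\dots,v_n,v_1)$ for $l=1$. It is $(u',v_3,\dots,v_n,u)$ for $l=2$, where $u'\perp u$ lies in the span of $v_1,v_2$. The limiting directions of the step $s$ and of $E^+s$ are those of $\pm u$ and $\pm T[u,u]$.*

*Proof.* Consider the iteration from the point with gradient $\sigma\hat g$. We have $\nabla F(\sigma\xi)=\sigma\xi+\sigma^2\pi(\sigma,\xi)$, where $\pi$ is smooth and $\pi(0,\xi)=\frac12T[\xi,\xi]$. Apply the implicit function theorem to the equations for that point and for the line search, after dividing out $\sigma$. It gives

$$s=\sigma\hat s,\quad\hat s=-\alpha(I-E)\hat g,\qquad y=\sigma\hat y,\quad\hat y=\hat s+\sigma w,$$

with $\alpha$ and $w$ smooth. At $\sigma=0$ they involve $F$ only through $T$. At $r=0$ we have $\alpha=1$ and $w=-\frac12T[\hat g,\hat g]$. The formulae below give the new state as a smooth function of $(V,r,z,c,\alpha,w)$ alone, which proves (b) and makes the neighbourhood independent of the family.

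Let $\Pi=I-\hat s\hat y^T/\hat s^T\hat y$. The inverse form of the BFGS update is

$$I-E^+=\Pi(I-E)\Pi^T+\hat s\hat s^T/\hat s^T\hat y.$$

The new gradient is $\sigma\tilde g$, where $\tilde g=\hat g+\hat y$ is perpendicular to $\hat s$. Hence

$$E^+=\Pi E\Pi^T+\sigma S,\qquad\tilde g=\Pi\hat g+\sigma\Big(\Pi w+\frac{w^T\tilde g}{\hat s^T\hat y}\hat s\Big).$$

Here $S$ is smooth, because $I-\Pi\Pi^T-\hat s\hat s^T/\hat s^T\hat y$ vanishes at $\sigma=0$.

Put $f_j=\Pi v_j$, $\hat g_j=v_j^T\hat g$ and $d_j=(1-a_j)\hat g_j$. Since $\Pi\hat s=0$, we have $\sum d_jf_j=0$. As $d_l\ne0$, we can eliminate $f_l$ to obtain

$$\Pi E\Pi^T=\sum_{i,j\ne l}\Big(a_i\delta_{ij}+\frac{a_ld_id_j}{d_l^2}\Big)f_if_j^T,\qquad\Pi\hat g=\sum_{j\ne l}\frac{(a_j-a_l)\hat g_j}{1-a_l}f_j. \tag{A.10}$$

For $j>l$ we have $a_l\hat g_j=a_jz_j$, and for $j<l$ the monomial $a_j$ divides $a_l$. So the coefficients in (A.10) are smooth multiples of $a_{\max(i,j)}$ and of $a_j$, respectively.

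Let $b_1,\dots,b_n$ be the list $a_1,\dots,a_n$ with $a_l$ deleted and $\sigma$ appended. Then $b_1$ and all $b_{j+1}/b_j$ are nonconstant monomials in $r$. The vectors $f_j$, $j\ne l$, form a basis of $\hat y^\perp$. Apply Gram–Schmidt to them in order, followed by $\hat y$, to get an orthogonal matrix $O$. This change of basis is triangular, so

$$(O^TE^+O)_{ij}=b_{\max(i,j)}m_{ij},\qquad(O^T\tilde g)_i=b_i\gamma_i,$$

with $m$ and $\gamma$ smooth. At $r=0$, each $m_{jj}$ with $j<n$ is the square of a diagonal Gram–Schmidt coefficient, and is therefore positive. Moreover $E^+\hat y=\sigma w$, so $m_{nn}=T[\hat g,\hat g,\hat g]/(2\|\hat g\|^2)\ne0$ there.

Lemma A.3 now gives $V^+$ and the eigenvalues $a_j^+=b_j\lambda_j$. Set

$$r_1^+=b_1\lambda_1,\qquad r_j^+=\frac{b_j}{b_{j-1}}\frac{\lambda_j}{\lambda_{j-1}}\quad(2\le j\le n),\qquad r_{n+1}^+=\frac{b_1\lambda_1}{\lambda_n}.$$

Then $r_2^+\cdots r_{n+1}^+=\sigma$. The matrix $N$ with entries $(b_{\max(i,j)}/b_i)m_{ij}$ is lower triangular and nonsingular at $r=0$. Thus $z^+=ON^{-1}\gamma$ is smooth and satisfies $E^+z^+=\tilde g$. This proves (a) and (c).

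To prove (A.9), expand $E^+z^+=\tilde g$ in the basis $(f_j)_{j\ne l},\hat y$. Divide the coefficient of $f_i$ by $a_i$ and put $r=0$. For $l=1$, (A.10) gives $v_i^Tz^+=-z_i$ for $i\ge2$. For $l=2$ it gives

$$f_1^Tz^+=c,\qquad v_i^Tz^+=-z_i(1+c^2/z_2^2)\quad(i\ge3),$$

while $f_1^T\sum_{j\ge2}z_jv_j=-cz_2^2/\|\hat g\|^2$. Hence (A.9) holds modulo $u$. The scalar product of $E^+z^+=\tilde g$ with $\hat y$ gives $w^Tz^+=w^T\tilde g$, which vanishes at $r=0$. This fixes the component along $u$ and proves (A.9).

Finally, $V^+$ consists of the columns of $O$ at $r=0$, and $E^+s=\sigma^2(I-E^+)w$. ∎

We shall use the following test for termination near $r=0$:

$$z_1^+=\dots=z_{n-1}^+=0\quad\Longrightarrow\quad g^+=0. \tag{A.11}$$

Indeed $g^+$ is then a multiple of $v_n^+$, which is nearly parallel to $s$, whereas $s^Tg^+=0$.

*Sweeps.* For an orthonormal basis $U=(u_1,\dots,u_n)$, let $W_{ij}=T[u_i,u_i,u_j]$. At $r=0$, a succession of $n$ steps of type 1 restores the basis $U$ and multiplies $z$ by $\pm L_{u_n}\cdots L_{u_1}$. In the coordinates of $U$, the map $L_{u_j}$ changes only $z_j$, so as to satisfy row $j$ of $Wz=0$. The product is therefore a Gauss–Seidel sweep. Lemma A.4 applies to all its steps if the $W_{jj}$ and all the initial coordinates of $z$ are nonzero.

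Let $M(W)$ be the restriction of the sweep to the hyperplane $Z(W)=\{z:(Wz)_n=0\}$. When $W_{n1}\ne0$, we use $(z_2,\dots,z_n)$ as coordinates on $Z(W)$. If all $W_{j-1,j}\ne0$, with row 0 meaning row $n$, then $M(W)$ is invertible: step $j$ is undone by solving row $j-1$ for $z_j$.

*The reference cubic.* Let $e_1,\dots,e_n$ be the coordinate vectors, and write

$$(X^2-2X\cos1+1)(X-2)^{n-3}=X^{n-1}-\sum_{j=2}^n\chi_jX^{j-2}.$$

Note that $\chi_2\ne0$. For a number $\kappa\ne0$ chosen below, let $W^\circ$ be the matrix of the linear forms

$$z_1-\sum_{j\ge2}\chi_jz_j,\qquad\kappa(z_2-z_3),\qquad z_j-z_{j+1}\quad(3\le j<n),\qquad z_n-z_1.$$

Then $W_{n2}^\circ=0$, and $M(W^\circ)$ is the companion map

$$(z_2,\dots,z_n)\mapsto\Big(z_3,\dots,z_n,\sum\chi_jz_j\Big).$$

So, for $W$ near $W^\circ$, the map $M(W)$ has a simple pair of nonreal eigenvalues, smaller in modulus than any others. Let $P(W)$ be their real invariant plane, which depends smoothly on $W$.

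Put $t_j=\cos(j+\psi)$. As $\psi$ varies, the vectors

$$\zeta^\circ=(t_{n-1},t_1,t_2,\dots,t_{n-1})^T$$

span $P(W^\circ)$. Since $\sin(n-2)\ne0$, this plane projects onto the span of $e_1,e_2$, and $\tau=-t_1/t_{n-1}$ is a nonconstant function of $\psi$. Define

$$\nu=(1+\tau^2)^{-1/2},\quad p=\nu(\tau e_1+e_2),\quad p'=\nu(\tau e_2-e_1),\quad\kappa=\chi_2\tau^2+\tau-2\chi_2.$$

Let the symmetric form $T^\circ$ have the entries $T_{iij}^\circ=W_{ij}^\circ$. Calculation in the plane of $e_1,e_2$ gives $T^\circ[p,p,p']=0$ and

$$\begin{gathered}T^\circ[p,p,p]=\nu(\tau-2\chi_2),\qquad T^\circ[p',p',p']=\nu\{\tau(\kappa-\chi_2)-1\},\\2T^\circ[p,p',p']-T^\circ[p,p,p]=\nu\tau(2\chi_2\tau+1).\end{gathered} \tag{A.12}$$

The last quantity is the derivative of $T^\circ[p,p,p']$ under rotation of the pair $p,p'$. Fix $\psi$ so that $t_1,\dots,t_{n+1}$, $\kappa$ and the three quantities in (A.12) are nonzero. Then

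$$p^T\zeta^\circ=0,\qquad p'^T\zeta^\circ\ne0,\qquad P(W^\circ)\not\subset p^\perp. \tag{A.13}$$

Since $\tau\ne0$, we can choose the entries $T_{12j}^\circ$, $j\ge3$, so that $T^\circ[p',p',e_j]$ is 1 for $j=3$ and is 0 for $j>3$. The remaining entries are zero. Put

$$z^\circ=(t_{n-1},\;t_1,\;-T^\circ[p',p',p']\,p'^T\zeta^\circ,\;t_2,\dots,t_{n-2})^T,$$

where only the first three entries occur if $n=3$. All its coordinates are nonzero, and

$$T^\circ[p',p',z^\circ]=0,\qquad L_{e_n}\cdots L_{e_3}z^\circ=\zeta^\circ. \tag{A.14}$$

Let $\mathcal F$ be the set of functions $\frac12x^Tx+\pi(x)\exp(-x^Tx)$ with $\sup_{\mathbb R^n}\|\nabla^2F-I\|<\frac12$, where $\pi$ is a polynomial with no terms of degree below three. We multiply $T^\circ$ and $W^\circ$ by a small positive constant, so that $T^\circ=\nabla^3F_0(0)$ for some $F_0\in\mathcal F$. This changes none of the projections, and none of the vanishing or nonvanishing conditions.

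LEMMA A.5. *Let $W$ be sufficiently near $W^\circ$, with $W_{n2}=0$, and let $0\ne z\in P(W)$. Every neighbourhood of $(W,z)$ contains, for arbitrarily large integers $J$, a pair $(W^*,z^*)$ with these properties: $W_{n2}^*=0$; the vector $M(W^*)^Jz^*$ is a nonzero multiple of $e_2$; and all $n$ coordinates of $M(W^*)^iz^*$ are nonzero for $0\le i<J$.*

*Proof.* We work in the linear space of matrices with $W_{n2}=0$, for which $e_2\in Z(W)$. The coordinates of $M(W)^{-i}e_2$, $i\ge1$, are rational functions of $W$. None is identically zero. To see this, take $W_{j-1,j}=-1$ cyclically and $W_{n2}=0$, with all other entries 1. Undoing steps $n,n-1,\dots,1$ from $e_2$ makes each coordinate positive in turn, and further backward sweeps preserve positivity.

The argument of an eigenvalue belonging to $P(W)$ is analytic in $W$. It is not constant, as one sees by varying the $\chi_j$. Hence, for almost every $W^*$ in our space near $W^\circ$, all the above coordinates are nonzero and the argument is an irrational multiple of $\pi$.

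The vector $e_2$ is cyclic for the companion map, because $\chi_2\ne0$. Its spectral component in $P(W^*)$ is therefore nonzero for $W^*$ near $W^\circ$. This component dominates $M(W^*)^{-J}e_2$ as $J\to\infty$. By irrationality, the directions of these vectors accumulate at every direction in $P(W^*)$. Take $W^*$ close to $W$, and let $z^*$ be a suitable multiple of one of them. ∎

Suppose that a run on $F\in\mathcal F$ terminates at $x_K=0$, where $K\ge2$, and that $E=I-B_K^{-1}$ has the form (A.6) with $0<|r_j|<1$ for $j\le n$. Its *terminal data* are $(T,V,\bar r,\omega)$, where $\bar r=(r_1,\dots,r_n)$ and $\omega$ is the line spanned by $Es_{K-1}$. The *reference data* are

$$T=T^\circ,\qquad V=(e_3,\dots,e_n,p,p'),\qquad\bar r=0,\qquad\omega=\operatorname{span}T^\circ[p',p'].$$

LEMMA A.6. *The reference data have an open neighbourhood $\mathcal N$ with the following property. Suppose that a run on $F\in\mathcal F$ terminates at $x_K$ with data in $\mathcal N$, and let $i\ge2$ be an integer. Then there are $\tilde F\in\mathcal F$ and a longer terminating run on $\tilde F$, with data in $\mathcal N$, such that:*

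(a) *The matrix $B_1$, and $s_k,g_k$ for $k<K$, are unchanged.*

(b) *The starting point moves by less than $2^{-i}$, and $|\tilde F-F|<2^{-i}$ on the ball of radius $i$ in $\mathbb C^n$.*

(c) *The new gradients satisfy $0<\|g_K\|<1/i$ and*

$$\left|\frac{\log\|g_{K+m}\|}{\log\|g_K\|}-q_m\right|<\frac1i\qquad(1\le m\le i).$$

*Proof.* We restart the run with a gradient of order $h$, arrange a second termination in the limit $h=0$, and then pass to small $h\ne0$.

*1. The restart.* Write $T_F=\nabla^3F(0)$, and let $T$ vary near $T_F$. For small $b\in\mathbb R^n$, add to $F$ a polynomial times $\exp(-x^Tx)$ so that the sum $\tilde F$ has the same 2-jet at 0, has third derivative $T$ there, and satisfies

$$\nabla\tilde F(x_k+b)=g_k\qquad(k<K).$$

The points $0,x_1,\dots,x_{K-1}$ are distinct. Hermite interpolation therefore allows this with a polynomial of fixed degree, whose coefficients are smooth in $(T,b)$ and vanish at $(T_F,0)$. Near that value $\tilde F\in\mathcal F$.

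Since $g=\nabla\tilde F(b)=b+O(\|b\|^2)$, we may use $(T,g)$ as the parameters. If $s_{K-1}^Tg=0$, strict convexity shows that the run on $\tilde F$ from $x_1+b$ repeats the old steps and arrives at $b$ with gradient $g$.

For $z\in\omega^\perp$ near $z^\circ$ and small $h$, choose $g=hr_2\cdots r_nEz$. This vector is perpendicular to $s_{K-1}$. The new matrix $E'=I-B_K^{-1}$ is smooth in $g$, and equals $E$ at $g=0$. The eigenvalues of $E$ are simple and nonzero, so the corresponding $V',r_1',\dots,r_n'$ are smooth too. Thus iteration $K$ has the state

$$\Big(V',\;(r_1',\dots,r_n',h),\;\frac{r_2\cdots r_n}{r_2'\cdots r_n'}E'^{-1}Ez\Big),$$

which is smooth in $(z,h)$ and equals $(V,(\bar r,0),z)$ at $h=0$.

*2. The first $3n-2$ steps.* Take $n-2$ steps of type 1, then one of type 2 subject to (A.7), and then $2n-1$ of type 1.

At $h=0$, all these steps have $\sigma=0$. By Lemma A.4(b), they then depend only on $(T,V,\bar r,z,c)$, and do so smoothly. Moreover, $r=0$ at their end. Indeed some $r_j$ vanishes after the step of type 2. By (A.8), at most $n-1$ further steps give $r_1r_2=0$, and $n$ more give $r=0$.

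First consider $h=0$ and the reference values of $V,\bar r,\omega$, with $T$ near $T^\circ$. The first $n-2$ steps produce the basis $(p,p',e_3,\dots,e_n)$ and the vector $\pm\zeta$, where $\zeta=L_{e_n}\cdots L_{e_3}z$. Since $T^\circ[p',p',e_3]$ and the $W_{j-1,j}^\circ$ are nonzero, $z\mapsto\zeta$ is an isomorphism from $\omega^\perp$ onto $T[e_n,e_n]^\perp$. Equation (A.7) reads $p^T\zeta=0$.

Because $p'^T\zeta^\circ$ and $p'^Te_1$ are nonzero, we can replace $c$ by a small angle $\theta$ such that the step of type 2 is parallel to $R_\theta e_1$. Here $R_\theta$ rotates the plane of $e_1,e_2$. The final basis is $U=(R_\theta e_1,\dots,R_\theta e_n)$. With $W$ formed from $T$ and $U$, the final vector has the coordinates

$$\gamma(\theta)M(W)^2R_\theta^{-1}\zeta,\qquad\gamma(\theta)\ne0. \tag{A.15}$$

At $T=T^\circ$, $z=z^\circ$, $\theta=0$, the hypotheses of Lemma A.4 hold at every step. This follows from (A.12)–(A.14) and $t_1\cdots t_{n+1}\ne0$, which also show that the final vector has a nonzero first coordinate.

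By (A.13), equation (A.7) has a nonzero derivative in $z\in\omega^\perp$ at this point. For nearby data we solve it for one coordinate of $z$. Let $\xi\in\mathbb R^{n-1}$ consist of the other coordinates and $c$. At $h=0$, the final basis $U$ and final vector define a map

$$\Phi(T,\xi)=\big(W,(z_2,\dots,z_n)\big),$$

which also depends smoothly on $(V,\bar r,\omega)$. We identify its second component with a vector of $Z(W)$. The omitted first coordinate stays nonzero, and its value does not affect the result of the next step.

Two rank conditions hold at the reference point.

First, *$\Phi$ is a submersion*. For fixed $U$, the map $T\mapsto W$ is onto. If we instead rotate $T^\circ$ together with $U$, then $W=W^\circ$ stays fixed, while $R_\theta^{-1}\zeta$ ranges over $Z(W^\circ)\cap(R_\theta^{-1}p)^\perp$. Since $p'^T\zeta^\circ\ne0$, varying $\theta$ supplies the missing direction of $Z(W^\circ)$ in (A.15).

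Second, *for fixed $T$, the $n-2$ equations*

$$W_{n2}=0,\qquad(z_2,\dots,z_n)\in P(W) \tag{A.16}$$

*have full rank in $\xi$*. They hold at the reference point. The function $W_{n2}=-W_{n1}^\circ\sin\theta$ has a nonzero derivative and is independent of $\zeta$. For $\theta=0$, (A.13) shows that $Z(W^\circ)\cap p^\perp$ is transverse to $P(W^\circ)$. So is its image under $M(W^\circ)^2$, because that plane is invariant.

Consequently the reference data have an open neighbourhood $\mathcal N_0$ in which (A.16), with $T=T_F$, has a solution $\xi$ near the reference value, and $\Phi$ is a submersion at $(T_F,\xi)$. When $\bar r=0$, these steps carry $v_j$ to $u_{j+2}=v_j$ for $j\le n-2$. By smoothness, after shrinking the neighbourhoods, there is a fixed $C$ such that at $h=0$

$$\sum_{j\le n-2}\|u_{j+2}-v_j\|\le C\|\bar r\|. \tag{A.17}$$

*3. The choice of $\mathcal N$.* Let $(T,u_3,\dots,u_n)$ be near $(T^\circ,e_3,\dots,e_n)$. By (A.12), the plane perpendicular to $u_3,\dots,u_n$ contains a unique orthonormal pair $u,u'$ near $p,p'$ with $T[u,u,u']=0$. This root is simple and depends continuously on $(T,u_3,\dots,u_n)$. Choose $\eta>0$ so small that this holds, and that the data

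$$\big(T,\;(u_3,\dots,u_n,u,u'),\;0,\;\operatorname{span}T[u',u']\big) \tag{A.18}$$

lie in $\mathcal N_0$, whenever $\|T-T^\circ\|+\sum_{j\ge3}\|u_j-e_j\|<\eta$. Let $\mathcal N$ consist of the data in $\mathcal N_0$ with

$$\|T-T^\circ\|+\sum_{j\le n-2}\|v_j-e_{j+2}\|+C\|\bar r\|<\eta. \tag{A.19}$$

*4. The second termination.* Let the given data lie in $\mathcal N$, and solve (A.16). A submersion is open, so Lemma A.5 gives $(T^*,\xi^*)$ arbitrarily close to $(T_F,\xi)$ for which $\Phi(T^*,\xi^*)=(W^*,z^*)$ has the properties of that lemma with $J\ge i$. By (A.17) and (A.19), we can choose it so close that the corresponding data (A.18) lie in $\mathcal N$. We can also ensure that, at $h=0$, the function $\tilde F$ belongs to $\mathcal F$ and satisfies (b). Fix this choice and this $J$.

Append $J$ sweeps, then a step of type 2 with a new variable $c'$, and finally a step of type 1. Impose $n$ equations: (A.7) for this step of type 2, and the $n-1$ equations of (A.11) for the last step.

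At $h=0$, all the appended steps have $r=0$. Let $z$ now denote the vector after the $J$ sweeps, in the coordinates of $U$. At $(T^*,\xi^*)$ it is a nonzero multiple of $e_2$. Choose $c'$ so that the last two steps have the directions $u,u'$ of (A.18). Lemma A.4 applies to the sweeps by Lemma A.5. It applies to the last two steps because $u^Tu_2$, $u'^Tu_2$, $T[u,u,u]$ and $T[u',u',u']$ are near their nonzero reference values.

For nearby $(T,\xi,c')$, continue to call these two directions $u,u'$. By (A.9), the final vector is a nonzero multiple of $L_{u'}L_u\sum_{j\ge2}z_ju_j$. The components of the latter along $u_3,\dots,u_n$ are $z_3,\dots,z_n$, and its component along $u$ is

$$-\Big(z_2\,u'^Tu_2\,T[u,u,u']+\sum_{j\ge3}z_jT[u,u,u_j]\Big)\Big/T[u,u,u].$$

So at $h=0$ our equations are, up to a smooth invertible linear combination,

$$z_1=0,\qquad z_3=\dots=z_n=0,\qquad T[u,u,u']=0. \tag{A.20}$$

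They hold at the chosen point, and they have full rank in $(T,\xi,c')$. Indeed $\Phi$ is a submersion and $M(W)$ is invertible, so $W,z_2,\dots,z_n$ can be varied independently. The function $z_1=-\sum_{j\ge2}W_{nj}z_j/W_{n1}$ has a nonzero derivative in $W_{n2}$. Only the last equation involves $c'$, and its root is simple.

The implicit function theorem gives a solution $(T,\xi,c')$ for every small $h$, tending to the chosen point as $h\to0$. For $h\ne0$, all the $r_j$ stay nonzero and both instances of (A.7) hold. The steps are therefore true iterations on $\tilde F$, and by (A.11) the run terminates at the last of them. By Lemma A.4(d), its terminal data tend to (A.18), so they lie in $\mathcal N$ for small $h$. Properties (a) and (b) hold as well.

*5. The sizes of the gradients.* Let $h\to0$, with constants that may depend on all the earlier choices. Let $\sigma_m$ be the value of $\sigma$ at iteration $K+m$, so that $\|g_{K+m}\|\asymp\sigma_m$. Initially $a_1,\dots,a_n\asymp1$ and $\sigma_0\asymp h$.

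The first $n$ steps delete the $n$ initial eigenvalues. At the step of type 2 among them, both $a_1$ and $a_2$ come from initial eigenvalues, so $r_2\asymp1$. Lemma A.4(c) now gives

$$\sigma_m\asymp\sigma_{m-1}\quad(1\le m<n),\qquad\sigma_m\asymp\sigma_{m-1}\sigma_{m-n}\quad(n\le m\le nJ).$$

Hence $\|g_{K+m}\|\asymp h^{q_m}$ for $0\le m\le i$, and (c) holds when $h\ne0$ is small enough. ∎

*Proof of Theorem 2.1(i).* The lower bound is Lemma A.1.

To begin the construction, apply a step of type 1 to $F_0$, with $V=(p',e_3,\dots,e_n,p)$ and $z$ near $p'$. At $r=0$, the equations in (A.11) reduce to $z_2=\dots=z_n=0$. By the implicit function theorem they can be solved for $z$ whenever $r$ is small. Taking all $r_j$ small and nonzero gives a run that terminates in one step. By Lemma A.4(d), its data lie in $\mathcal N$.

Now apply Lemma A.6 with $i=2,3,\dots$, and let $K_i$ be the index at which the run is restarted in application $i$. By (b), the functions converge locally uniformly on $\mathbb C^n$, together with their derivatives. Their limit $F$ is entire, is real on $\mathbb R^n$, and satisfies $\nabla F(0)=0$ and $\frac12I\preceq\nabla^2F\preceq\frac32I$. The starting points converge to some $x_1$.

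By (a), each $s_k$ and $g_k$ is eventually fixed and nonzero. Therefore $\nabla F(x_k)=g_k$ at $x_k=x_1+\sum_{j<k}s_j$, and (1.1)–(1.3) hold for every $k$. By strict convexity this is the run on $F$ from $x_1,B_1$, and it does not terminate. It converges to 0, since $F(x_k)$ decreases and $g_{K_i}\to0$.

Finally $\log\|g_k\|=\log\varepsilon_k+O(1)$, so (c) gives

$$\lim_{i\to\infty}\frac{\log\varepsilon_{K_i+m}}{\log\varepsilon_{K_i}}=q_m\qquad\text{for every }m\ge1.$$

Thus $Q_m\le q_m$, and Lemma A.1 gives equality. ∎
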